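# Lipschitz Stability and Asymptotic Normality under Second Order Dominance Constraints for Almost Every Polynomial Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs in $n$ variables with a weakly convex objective, a compact convex decision set, and a concave outcome subject to second order dominance on a compact set of thresholds. Liu and Xu proved that, under the Slater condition, the solution set is upper semicontinuous in the probability measure. Under quadratic growth their estimates give essentially the sampling rate $N^{-1/4}$.

We add a linear term to the objective and a polynomial of degree at most $d$ to the constraint. For almost every feasible problem in this family, we show that solutions, stationary points and multipliers obey a Lipschitz estimate in a first order pseudometric. This holds for $d\ge 2n$ without any smoothness, and for $d\ge n$ when the expected shortfall of the outcome has a Lipschitz gradient. Under exponential moment conditions, sampled solutions then converge at rate $N^{-1/2}$. They are asymptotically normal if the outcome has no atom at an active threshold.

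The degree $n$ is sharp. For $n\ge2$ and $d\le n-1$, uniqueness of the multiplier and the centered normal limit can fail on an open set of parameters. For $n\ge3$ and $d\le n-2$, the rate can be arbitrarily close to $N^{-1/4}$ for almost every small parameter.

**Key words.** Second order dominance, semi-infinite programming, generic stability, monotone mapping, sample average approximation

## 1 Introduction

A random outcome dominates a benchmark in the second order if its expected shortfall below each threshold is at most that of the benchmark. Dentcheva and Ruszczyński [5] introduced this relation as a constraint in optimization. Liu and Xu [9] studied the model

$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)]\quad\text{s.t.}\quad \mathbb E_P[H(x,t,\xi)]\le0,\quad t\in T, \tag{1}$$

where $X\subset\mathbb R^n$ and $T\subset\mathbb R$ are compact, $G(\cdot,\xi)$ is concave, and
$$H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+.$$

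Their main result [9, Theorem 2.7] says that, under the Slater condition, the optimal value is calm and the solution set is upper semicontinuous in $P$. A rate for the solutions needs an additional growth condition. With quadratic growth they obtain the Hölder exponent $1/2$, and a sample size of order $\alpha^{-4}$, up to a logarithm, for accuracy $\alpha$ [9, Corollary 2.8 and Theorem 3.10].

Dentcheva and Römisch [4] extended the stability theory to higher orders and proved a limit theorem for optimal values. Convergence of sampled solutions and stationary points is studied in [7, 15]. For smooth semi-infinite programs, Shapiro [11] obtained Lipschitz stability of solutions under second order and regularity conditions. Conditions of this kind are generic for smooth data [8, 14], and strict complementarity is generic for convex functions [6]. Limit laws for nonsmooth convex losses over a fixed feasible set are given in [2]. To our knowledge, none of these works yields the rate $N^{-1/2}$ for the solutions of (1) without second order hypotheses.

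We embed (1) in the family

$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)]-c^Tx\quad\text{s.t.}\quad \mathbb E_P[H(x,t,\xi)]+\pi_b(t)\le0,\quad t\in T, \tag{2}$$

where $\pi_b(t)=b_0+b_1t+\dots+b_dt^d$ and the parameter is $y=(c,b)$. Remark 2.11 explains when $\pi_b$ is simply a change of benchmark. We take $X$ convex and $f$ weakly convex. The contributions are as follows.

- Almost every feasible problem (2) is *regular* (Definition 2.4) if $d\ge2n$. The same holds for $d\ge n$ if the expected shortfall of $G$ has a Lipschitz gradient (Theorem 2.8). No growth condition or constraint qualification is assumed.
- At a regular parameter, solutions, stationary points and multipliers satisfy a Lipschitz estimate under all small changes of $P$, measured in a first order pseudometric. The optimal value has a linear expansion with quadratic remainder (Theorem 2.10).
- At a regular parameter, and under exponential moment conditions, $O(\alpha^{-2})$ samples suffice. Sampled solutions are asymptotically normal if $G$ has no atom at an active threshold (Theorems 3.2 and 3.3).
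- Degree $n-1$ does not suffice for the normal limit when $n\ge2$. Degree $n-2$ does not suffice to improve the exponent $1/4$ when $n\ge3$ (Theorem 3.4). In particular, the exceptional set cannot be removed.

Weak convexity is not required in [9], and our constants depend on the problem and on $y$. We leave open the rate at $d=n-1$, and the least sufficient degree between $n$ and $2n$ for nonsmooth data.

Section 2 treats general perturbations of $P$, and Section 3 treats empirical measures. The appendix contains a standard chaining estimate.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball, $\mathbb H$ for the Hausdorff distance and $\mathscr M_+(T)$ for the finite nonnegative measures on $T$. The norm $\|\cdot\|_{BL}$ is dual to the functions bounded by $1$ with Lipschitz constant $1$. The constant $C$ may change from line to line. We set
$$\gamma(t):=(1,t,\dots,t^d),\qquad m(\mu):=\int\gamma\,d\mu,$$
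and attach to each pair $(x,\mu)$ the vector $w=(x,m(\mu))$.

## 2 Sensitivity analysis

The first assumption is in force throughout. The second is used only where stated.

**Assumption 2.1** *The sets $X,T$ are nonempty and compact, and $X$ is convex. There is $\rho\ge1$ such that, on a fixed open convex neighborhood of $X$, the function $f(\cdot,\xi)+\frac{\rho-1}2\|\cdot\|^2$ is convex and $G(\cdot,\xi)$ is concave. On that neighborhood $f(x,\cdot)$, $G(x,\cdot)$ and $Y$ are integrable under every probability measure considered.*

Put
$$F(x):=\mathbb E_P[f(x,\xi)]+\tfrac\rho2\|x\|^2,\qquad \Phi(x,t):=\mathbb E_P[(t-G(x,\xi))_+],\qquad \Psi(t):=\mathbb E_P[(t-Y)_+].$$
All three functions are convex, and $F$ is strongly convex with modulus $1$.

**Assumption 2.2** *The function $\Phi$ has a Lipschitz gradient on a neighborhood of $X\times T$.*

This holds, for example, if $\nabla_xG$ is bounded and Lipschitz in $x$ uniformly in $\xi$, and the variables $G(x,\xi)$ have uniformly bounded densities. It places no restriction on $Y$.

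For a second probability measure $Q$, let
$$\Delta^f:=\mathbb E_Q[f]-\mathbb E_P[f],\qquad \Delta^H:=\mathbb E_Q[H]-\mathbb E_P[H],\qquad \Delta(x,\mu):=\Delta^f(x)+\int\Delta^H(x,t)\,d\mu.$$
The pseudometric $\mathscr D(P,Q)$ of [9] is the larger of the supremum norms of $\Delta^f$ on $X$ and $\Delta^H$ on $X\times T$. Let $\mathscr D_1(P,Q)$ be the least $\epsilon\ge\mathscr D(P,Q)$ for which both of these functions satisfy
$$|\varphi(z)-\varphi(\tilde z)|\le\epsilon\|z-\tilde z\|+\epsilon^2\quad\text{for all }z,\tilde z.$$
This relaxes the Lipschitz seminorm used by Shapiro [12]. It is a pseudometric, and $\mathscr D\le\mathscr D_1\le\max\{\mathscr D,\sqrt{2\mathscr D}\}$. If $f$ and $H$ are bounded and Lipschitz uniformly in $\xi$, then $\mathscr D_1$ is at most a multiple of the total variation distance.

On $X\times\mathscr M_+(T)$ define the convexified Lagrangians
$$L_P(x,\mu;y):=F(x)-c^Tx+\int(\Phi(x,\cdot)-\Psi+\pi_b)\,d\mu,\qquad L_Q:=L_P+\Delta.$$
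Let $U$ be the open set of parameters for which (2) satisfies the Slater condition. For $y\in U$ and small $\mathscr D(P,Q)$, convex duality provides saddle points of $L_Q$, and their multipliers have locally uniformly bounded mass. Their first component $\hat x_Q(y)$ is unique and is $1$-Lipschitz in $c$. The saddle inequalities are preserved when the parameters and points converge, the measures converge weakly, and $\mathscr D(P,Q)\to0$. In particular, $\hat x_P$ is continuous.

Let $J(x,m):=(\rho x,0)$. A *KKT pair* of (2) under $Q$ is a pair $(x,\mu)$ that is a saddle point of $L_Q(\cdot,\cdot;y+Jw)$. Its first component is a *stationary point*. This is the usual first order condition, and under the Slater condition every local minimizer satisfies it. We write $S_{stat}(Q)$, $S_{opt}(Q)$ and $\vartheta(Q)$ for the stationary set, the solution set and the optimal value.

A saddle point $(x,\mu)$ of $L_P(\cdot,\cdot;y)$ has nonnegative *slack* and *excess*
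$$s(t):=\Psi(t)-\Phi(x,t)-\pi_b(t),\qquad e(\tilde x):=L_P(\tilde x,\mu;y)-L_P(x,\mu;y).$$

**Lemma 2.3** *Let $(x,\mu)$ be a saddle point of $L_P(\cdot,\cdot;y)$. Suppose that $\sup L_Q(\tilde x,\cdot;\tilde y)\le\inf L_Q(\cdot,\tilde\mu;\tilde y)+\sigma$. Then*
$$0\le e(\tilde x)+\int s\,d\tilde\mu\le(\tilde y-y)^T(\tilde w-w)+\Delta(x,\tilde\mu)-\Delta(\tilde x,\mu)+\sigma. \tag{3}$$

**Proof.** The middle expression equals $L_P(\tilde x,\mu;y)-L_P(x,\tilde\mu;y)$. Now expand $L_Q(\tilde x,\mu;\tilde y)\le L_Q(x,\tilde\mu;\tilde y)+\sigma$. ■

Let $S_d(y)$ be the set of vectors $w$ attached to saddle points of $L_P(\cdot,\cdot;y)$. By (3), $S_d$ is monotone on $U$. Mignot's theorem ([10]; see also [1]) states that a maximal monotone mapping on a Euclidean space is single valued and differentiable at almost every interior point of its domain. Apply it to a maximal extension of $S_d$. For almost every $y\in U$ we obtain $S_d(y)=\{w\}$ and a matrix $A$ with
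$$\sup_{\tilde w\in S_d(y+v)}\|\tilde w-w-Av\|=o(\|v\|).$$
We denote by $A_{11}$ and $A_{21}$ the derivatives of $x$ and $m$ with respect to $c$.

We shall use the following consequence three times. Put $\beta:=(2+2\|A\|)^{-1}$. For small $v,h$, let $D:=h-Av$ and $\bar w\in S_d(y+v+\beta D)$. Then $w+h-\bar w=D-\beta AD+o(\|v\|+\|h\|)$, so
$$D^T(w+h-\bar w)\ge\tfrac12\|D\|^2-o(\|v\|^2+\|h\|^2). \tag{4}$$

Let $\bar d:=\max\{d,2n\}$. Padding $b$ with zeros makes $y$ a parameter of degree $\bar d$.

**Definition 2.4** A parameter $y\in U$ is *nondegenerate* if the following hold.

(a) $S_{\bar d}$ is differentiable at $y$.

(b) The multiplier is unique and equals $\sum_{i=1}^k\lambda_i\delta_{t_i}$, where $0\le k\le n$ and $\lambda_i>0$. Moreover $s(t)\ge\eta\prod_i(t-t_i)^2$ on $T$ for some $\eta>0$.

A parameter $y\in U$ is *regular* if (2) has a unique solution and, for each stationary point $x^*$, the parameter $y^*=(c+\rho x^*,b)$ is nondegenerate and $\mathrm{Id}-\rho A_{11}(y^*)$ is invertible.

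Under (b), partition $T$ into Borel sets $T_i$ according to the nearest node $t_i$, and put $r(t):=\min_i|t-t_i|$. If $k=0$, we use one arbitrary node in $T$ with weight zero. In both cases $r^2\le Cs$.

Suppose that $d\ge n$, that $|\varphi(t_i)|\le1$, and that $|\varphi-\varphi(t_i)|\le r$ on $T_i$. Then $\varphi$ differs from its Lagrange interpolant by at most $Cr$. Hence, for $\tilde\mu$ of bounded mass,
$$\Big|\int\varphi\,d(\tilde\mu-\mu)\Big|\le C\|m(\tilde\mu)-m(\mu)\|+C\Big(\int s\,d\tilde\mu\Big)^{1/2}. \tag{5}$$

A threshold $t_i\in T$ is *active* if $s(t_i)=0$. It is *flat* if, in addition, $s(t)/(t-t_i)^2\to0$ along some sequence in $T\setminus\{t_i\}$ tending to $t_i$. The main task is to exclude flat thresholds.

**Proposition 2.5** *Let $d\ge n$. There is a Borel set $U_1\subset U$ of full measure on which the following hold.*

*(i) $S_d$ is differentiable, the multiplier is unique, and its support is the active set, which has $k\le n$ points.*

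*(ii) Under Assumption 2.2, $k$ plus the number of flat thresholds is at most $n$.*

**Proof.** Let $S_d$ be differentiable at $y$, and let $(x,\mu)$ be a saddle point. Consider vectors $v_\tau=O(\tau)$ and measures $\mu_\tau$, along a sequence $\tau\downarrow0$, with these properties:

- $x$ minimizes $L_P(\cdot,\mu_\tau;y+(v_\tau,0))$;
- $m(\mu_\tau)-m(\mu)=O(\tau)$;
- $\sigma_\tau:=\int s\,d\mu_\tau=o(\tau^2)$.

Then $(x,\mu_\tau)$ satisfies the hypothesis of Lemma 2.3 with $Q=P$ and $\sigma=\sigma_\tau$. Take $v=(v_\tau,0)$ and $h=(0,m(\mu_\tau)-m(\mu))$, and apply (3) to a saddle point at $y+v+\beta D$. By (4), $D=o(\tau)$. Thus
$$m(\mu_\tau)-m(\mu)=A_{21}v_\tau+o(\tau). \tag{6}$$

Part (i). For an active $t$ and $a\in\partial_x\Phi(x,t)$, take $\mu_\tau=\mu+\tau\delta_t$ and $v_\tau=\tau a$. By (6), $\gamma(t)$ lies in the range of $A_{21}$, which has dimension at most $n$. The vectors $\gamma(t)$ at $n+1$ distinct points are independent. So at most $n$ thresholds are active, and $m(\mu)$ determines $\mu$.

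We next use the theorem of [6]: for a proper convex function $\phi$ on $\mathbb R^n$ and almost every $c$, any minimizer $x$ of $\phi-c^T(\cdot)$ satisfies $c\in\operatorname{ri}\partial\phi(x)$. Fix $b$, and let $\phi$ be $F$ plus the indicator of the feasible set. Since $c+a\in\partial\phi(x)$, for almost every $c$ we also have $c-\tau a\in\partial\phi(x)$ for some $\tau>0$. Let $\tilde\mu$ be a multiplier at $c-\tau a$. Then $(\tilde\mu+\tau(\mu+\delta_t))/(1+\tau)$ is a multiplier at $c$, so $\mu(\{t\})>0$.

By uniqueness, $\mu$ is weakly continuous in $y$ on the set where $S_d$ is differentiable. On a Borel subset of full measure, the parameters with an active threshold of weight zero therefore form the projection of a Borel set. This projection is Lebesgue measurable, and Fubini's theorem shows that it is null.

Part (ii). If $t_i$ is flat, let $t\to t_i$ along the defining sequence. Take $\tau=|t-t_i|$ and
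$$\mu_\tau=\mu+\lambda_i(\delta_t-\delta_{t_i}),\qquad v_\tau=\lambda_i(\nabla_x\Phi(x,t)-\nabla_x\Phi(x,t_i)).$$
By (6), $\gamma'(t_i)$ is also in the range of $A_{21}$. If (ii) failed, this range would contain the $k$ vectors $\gamma(t_i)$ and $n+1-k$ of their derivatives. These $n+1$ vectors are independent by Hermite interpolation, a contradiction. ■

On the part of $U_1$ with a given $k$, the ordered nodes and their weights are continuous in $y$. A parameter in $U_1$ satisfies Definition 2.4(b) exactly when it has no flat threshold.

The next argument is modeled on the proof that endpoints of transport rays are negligible; compare [3].

**Proposition 2.6** *If $d\ge2n$, almost every $y\in U$ is nondegenerate.*

**Proof.** Fix $k$ and put $\omega_y(t)=\prod_i(t-t_i)$. The coefficients of this monic polynomial solve $\int t^j\omega_y\,d\mu=0$ for $j<k$. This is a linear system with a positive definite Hankel matrix. Hence the coefficient vector $q_y$ of $\omega_y^2$ is a smooth function of $m(\mu)$, and it is pointwise Lipschitz in $y$. Its domain is therefore a countable union of Borel sets on which it is Lipschitz.

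The parameters in $U_1$ that violate (b) form a Borel set. If it had positive measure, it would contain a compact set $B$ of positive measure on which $k$ is constant and $q_y$ is Lipschitz.

For small $\tau>0$, the map $y\mapsto y-\tau(0,q_y)$ shrinks distances on $B$ by a factor of at most $2$. Its image thus has measure bounded away from zero. The image lies within $O(\tau)$ of the compact set $B$, so it meets $B$ for small $\tau$.

However, the saddle point at $y$ remains a saddle point at $y-\tau(0,q_y)$, with slack $s+\tau\omega_y^2$. So no image point belongs to $B$. ■

For $d<2n$ the direction $\omega_y^2$ may be unavailable. We use a change of variables instead, built from Minty's parametrization of subdifferential graphs (see [1]).

**Proposition 2.7** *If $d\ge n$ and Assumption 2.2 holds, almost every $y\in U$ is nondegenerate.*

**Proof.** We may restrict $b$ to a bounded set and choose $M$ with $|\pi_b''|\le M-1$ on $\operatorname{conv}T$. Let $\widehat\Psi$ be the convex envelope of the function equal to $\Psi(t)+Mt^2/2$ on $T$ and $+\infty$ elsewhere. Define the $1$-Lipschitz maps
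$$\bar x(z):=\arg\min_{x\in X}\{F(x)-z^Tx\},\qquad \bar t(p):=\arg\min_t\{\widehat\Psi(t)+t^2/2-pt\}.$$
For a saddle point and an active threshold $t$, put
$$z:=c-\int\nabla_x\Phi(x,\cdot)\,d\mu,\qquad p:=\partial_t\Phi(x,t)+\pi_b'(t)+(M+1)t. \tag{7}$$
Then $x=\bar x(z)$. The convex function $\Phi(x,\cdot)+\pi_b+M(\cdot)^2/2$ lies below $\widehat\Psi$ and touches it at $t$. Hence $p-t\in\partial\widehat\Psi(t)$, that is, $t=\bar t(p)$. We write $p_i$ for the value of $p$ at $t_i$.

*Step 1: a change of variables.* Fix $k$ and $I\subset\{1,\dots,k\}$ with $l:=k+|I|\le d+1$. Consider those $y\in U_1$ with $k$ nodes whose flat nodes all have indices in $I$. We claim that this set splits into countably many pieces, on each of which $y$ is a Lipschitz function of
$$\Theta(y):=\big(z,\ \lambda_1,\dots,\lambda_k,\ (p_i)_{i\in I},\ b_l,\dots,b_d\big)\in\mathbb R^{n+d+1}.$$
We also claim that, if $l\le d$ and $j\in I$, the coordinate $b_l$ may be replaced by $\pi_b''(t_j)$.

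Choose pieces on which each node varies in a sufficiently small interval. We also require, with a fixed $\eta>0$, that $s(t)\ge\eta(t-t_i)^2$ whenever $i\notin I$, $t\in T$ and $|t-t_i|\le\eta$. Take $y,\tilde y$ in one piece and put $\varepsilon=\|\Theta(y)-\Theta(\tilde y)\|$.

We have $\|x-\tilde x\|\le\varepsilon$. For $i\in I$ we have $|t_i-\tilde t_i|\le\varepsilon$ and, by (7), $\pi'_{\tilde b-b}(t_i)=O(\varepsilon)$. In the second version of the claim we also have $\pi''_{\tilde b-b}(t_j)=O(\varepsilon)$.

For every $i$, feasibility gives $\pi_{\tilde b-b}(t_i)\le C\varepsilon$ and $\pi_{\tilde b-b}(\tilde t_i)\ge-C\varepsilon$. Therefore
$$|\pi_{\tilde b-b}(t_i)|\le C\varepsilon+C\|\tilde b-b\|\,|t_i-\tilde t_i|.$$
These Hermite data and the top coefficients determine $\tilde b-b$. Since the nodes vary little, the last term can be absorbed, and $\|\tilde b-b\|\le C\varepsilon$.

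For $i\notin I$, the function $s-\tilde s$ has derivative $O(\varepsilon)$ near $t_i$. Hence
$$\eta|t_i-\tilde t_i|^2\le s(\tilde t_i)+\tilde s(t_i)=(s-\tilde s)(\tilde t_i)-(s-\tilde s)(t_i)\le C\varepsilon|t_i-\tilde t_i|.$$
So all nodes move by $O(\varepsilon)$, and (7) gives $\|c-\tilde c\|\le C\varepsilon$. This proves both claims. It follows that the preimage of a null set under $\Theta$ is null.

*Step 2: flat thresholds.* Let $I$ be exactly the set of flat indices, and suppose that $j\in I$. Proposition 2.5(ii) gives $l\le n\le d$, so the second version of $\Theta$ is available. Flatness means that
$$\pi_b''(t_j)=2\liminf_{T\ni t\to t_j}\frac{\Psi(t)-\Psi(t_j)-\Phi(x,t)+\Phi(x,t_j)-\pi_b'(t_j)(t-t_j)}{(t-t_j)^2}.$$
The quantities $x$, $t_j$ and $\pi_b'(t_j)$ are continuous functions of $(z,p_j)$. Thus one coordinate of $\Theta(y)$ is a fixed Borel function of the others. The graph of that function is null, so Step 1 gives (b) almost everywhere.

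*Step 3: differentiability of $S_{\bar d}$.* If $k=0$, the constraint is locally irrelevant and (a) is immediate. Let $k\ge1$. Apply Step 1 with $I=\{i\}$, together with Rademacher's theorem. For almost every $y$ and every $i$, the map
$$(z,p)\mapsto\big(\bar x(z),\ \bar t(p),\ \nabla\Phi(\bar x(z),\bar t(p))\big)$$
is differentiable at $(z,p_i)$. Fix such a $y$ satisfying (b). Every active threshold gives a zero of
$$E(z,b,p):=p-\partial_t\Phi(\bar x(z),\bar t(p))-\pi_b'(\bar t(p))-(M+1)\bar t(p).$$

We show that $\partial_pE\ne0$ at $p_i$. If $\bar t'(p_i)=0$, this derivative is $1$. Otherwise consider
$$\hat s:=\widehat\Psi-M(\cdot)^2/2-\Phi(x,\cdot)-\pi_b.$$
For small $\eta>0$, the function $\Phi(x,\cdot)+\pi_b+M(\cdot)^2/2+\eta\omega_y^2$ is convex on $\operatorname{conv}T$, and by (b) it lies below $\widehat\Psi$. So $\hat s\ge\eta\omega_y^2$, while $\hat s(t_i)=0$. Near $p_i$, the Lipschitz function $\hat s\circ\bar t$ has derivative $E\,\bar t'$ almost everywhere. If $\partial_pE$ vanished at $p_i$, we would get $\hat s(\bar t(p))=o(|p-p_i|^2)$. This contradicts the lower bound, because $\bar t'(p_i)\ne0$.

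Now let $(\tilde x,\tilde\mu)$ be any saddle point at $y+v$, where $v=(v_c,v_b)\to0$ has degree $\bar d$. Put
$$u:=\big(\tilde z-z,\ (\tilde\mu(T_i)-\lambda_i)_i\big)\in\mathbb R^{n+k}.$$
Then $u\to0$, and the support of $\tilde\mu$ approaches the nodes. For each support point $t\in T_i$, the equation $E=0$ expresses $p-p_i$ as a fixed linear function of $(u,v_b)$, with a uniform error $o(\|u\|+\|v\|)$. Also
$$0\le\tilde s(t_i)\le(\tilde s-s)(t_i)-(\tilde s-s)(t)=o(\|u\|+\|v\|).$$
Linearize these $k$ relations and the first equation of (7). This gives a square system
$$Ku=\big(v_c+K_1v_b,\ (\pi_{v_b}(t_i))_i\big)+o(\|u\|+\|v\|)$$
with fixed matrices $K$ and $K_1$.

The linear map of $v$ on the right is onto, even when $v$ is restricted to degree $d$. For such $v$, differentiability of $S_d$, (3) and (5) give $u=O(\|v\|)$. Hence $K$ is onto, and therefore invertible.

Consequently, for all $v$ of degree $\bar d$, the vector $u$ is linear in $v$ up to $o(\|v\|)$. The same then holds for the increments of $x$, of the masses and of the support points, and hence of all moments. This is (a). ■

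**Theorem 2.8** *Suppose that $d\ge2n$, or that $d\ge n$ and Assumption 2.2 holds. Then Lebesgue almost every $y\in\mathbb R^{n+d+1}$ for which (2) is feasible is regular.*

**Proof.** The continuous function $b\mapsto\min_X\max_T(\Phi-\Psi+\pi_b)$ increases at unit rate in $b_0$. Its zero set is thus null, so almost every feasible parameter lies in $U$.

For fixed $b$, the optimal value is concave in $c$, and each solution $x$ gives the supergradient $-x$. So the solution is unique for almost every $c$.

For almost every $b$ satisfying the Slater condition, Propositions 2.6 and 2.7 show that $(c^*,b)$ is nondegenerate for almost every $c^*$. Consider the Lipschitz map
$$c^*\mapsto c^*-\rho\hat x_P(c^*,b).$$
It sends null sets to null sets, and by the area formula its critical values form a null set. If $x^*$ is stationary for $(c,b)$, this map sends $c+\rho x^*$ to $c$. Hence $(c,b)$ is regular for almost every $c$.

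The exceptional sets in this argument are continuous images of Borel sets, so Fubini's theorem applies. ■

From here until Section 3.3 we fix a regular $y$ and pad $b$ so that $d=\bar d$. The stationary points are the zeros of $x-\hat x_P(c+\rho x,b)$. This map has an invertible derivative at each zero, so there are finitely many. Let $(x^\circ,\mu^\circ)$ be the optimal KKT pair.

Let $x^*$ be a stationary point with nodes $t_i$. We call $Q$ *$(\epsilon,\theta)$-close at $x^*$* if, for all $x\in X$, $t\in T$ and $i$,
$$\begin{aligned}|\Delta^H(x^*,t_i)|&\le\epsilon,\\ |\Delta^f(x)-\Delta^f(x^*)|&\le\epsilon^2+\theta\|x-x^*\|^2,\\ |\Delta^H(x,t)-\Delta^H(x^*,t_i)|&\le\epsilon^2+\theta(\|x-x^*\|^2+|t-t_i|^2).\end{aligned}$$
With the slack and excess of $(x^*,\mu^*)$ at $y^*$, define
$$V(x,\mu):=\|w-w^*\|^2+e(x)+\int s\,d\mu.$$
By differentiability and (3), saddle points of $L_P$ at $y^*+v$ satisfy $V\le C\|v\|^2$ for small $v$.

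**Proposition 2.9** *There are $\theta,\delta>0$ and $L\ge1$ with the following property. Suppose that $\mathscr D(P,Q)\le\delta$ and that $Q$ is $(\epsilon,\theta)$-close at every stationary point. Then:*

*(i) $\emptyset\ne S_{opt}(Q)\subset\mathcal B(x^\circ,L\epsilon)$ and $\mathbb H(S_{stat}(Q),S_{stat}(P))\le L\epsilon$;*

*(ii) for each KKT pair $(\tilde x,\tilde\mu)$ under $Q$, there is a KKT pair $(x^*,\mu^*)$ under $P$ with $V(\tilde x,\tilde\mu)\le L\epsilon^2$ and $\|\tilde\mu-\mu^*\|_{BL}\le L\epsilon$;*

*(iii) $|\vartheta(Q)-\vartheta(P)-\Delta(x^\circ,\mu^\circ)|\le L\epsilon^2$.*

**Proof.** For small $\delta$ the Slater condition persists, so solutions exist. As $\delta\to0$, limits of KKT pairs under $Q$ are KKT pairs under $P$. Limits of solutions are optimal, because each strict convex combination of $x^\circ$ and a Slater point is eventually feasible. We may therefore assume that $h:=\tilde w-w^*$ is as small as we wish for some $(x^*,\mu^*)$, and that $x^*=x^\circ$ when $\tilde x$ is optimal.

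Part (ii). Let $\theta\le1$. Closeness, $r^2\le Cs$ and (5) give, for $\mu$ of bounded mass,
$$|\Delta(x,\mu)-\Delta(x^*,\mu^*)|\le C(\epsilon^2+\theta V+\epsilon\sqrt V)\le C(\theta V+\epsilon^2/\theta). \tag{8}$$
Here $V=V(x,\mu)$, and $C$ does not depend on $\theta$.

Put $D=(\mathrm{Id}-AJ)h$. The matrix is block triangular with diagonal blocks $\mathrm{Id}-\rho A_{11}$ and $\mathrm{Id}$, so $\|h\|\le C\|D\|$. Let $(\bar x,\bar\mu)$ be a saddle point of $L_P$ at $y^*+Jh+\beta D$. Since $(\tilde x,\tilde\mu)$ is a saddle point of $L_Q$ at $y^*+Jh$, inequalities (3) and (4) give
$$\|h\|^2\le C\big(\Delta(\bar x,\tilde\mu)-\Delta(\tilde x,\bar\mu)\big).$$
Write $\tilde V=V(\tilde x,\tilde\mu)$. We have
$$V(\bar x,\tilde\mu)+V(\tilde x,\bar\mu)=\tilde V+V(\bar x,\bar\mu)\le C\tilde V.$$
Thus (8) yields $\|h\|^2\le C(\theta\tilde V+\epsilon^2/\theta)$. Applying (3) at $y^*$ gives
$$e(\tilde x)+\int s\,d\tilde\mu\le\rho\|h\|^2+C(\theta\tilde V+\epsilon^2/\theta).$$
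Together these give $\tilde V\le C(\theta\tilde V+\epsilon^2/\theta)$. Fixing $\theta$ small gives $\tilde V\le C\epsilon^2$, and (5) bounds the multiplier.

Part (i). By (ii), it remains to find a stationary point under $Q$ near each $x^*$. Consider the continuous map
$$x\mapsto x-(\mathrm{Id}-\rho A_{11})^{-1}\big(x-\hat x_Q(c+\rho x,b)\big).$$
For $Q=P$ it equals $x^*+o(\|x-x^*\|)$, and $\hat x_Q\to\hat x_P$ locally uniformly as $\delta\to0$. For small $\delta$ it therefore maps a small fixed ball around $x^*$ into itself. Brouwer's theorem gives the required point.

Part (iii). A solution $\tilde x$ minimizes over $X$ the ordinary $Q$-Lagrangian with multiplier $\tilde\mu$, plus $\frac\rho2\|\cdot-\tilde x\|^2$. Evaluate this function at $x^\circ$, and then exchange the roles of $P$ and $Q$. We obtain
$$\Delta(\tilde x,\mu^\circ)-\tfrac\rho2\|\tilde x-x^\circ\|^2\le\vartheta(Q)-\vartheta(P)\le\Delta(x^\circ,\tilde\mu)+\tfrac\rho2\|\tilde x-x^\circ\|^2.$$
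Now use (8) and (ii). ■

We arrive at the main stability result.

**Theorem 2.10** *Let $y$ be regular, as almost every feasible parameter is under the hypotheses of Theorem 2.8. There are $\delta,L>0$ such that $\mathscr D(P,Q)\le\delta$ implies the following.*

*(i) $\emptyset\ne S_{opt}(Q)\subset\mathcal B(x^\circ,L\mathscr D_1(P,Q))$ and $\mathbb H(S_{stat}(Q),S_{stat}(P))\le L\mathscr D_1(P,Q)$.*

*(ii) Every KKT pair under $Q$ lies within $L\mathscr D_1(P,Q)$ of a KKT pair under $P$, with multipliers measured in $\|\cdot\|_{BL}$.*

*(iii) $|\vartheta(Q)-\vartheta(P)-\Delta(x^\circ,\mu^\circ)|\le L\mathscr D_1(P,Q)^2$.*

**Proof.** Since $\epsilon a\le\theta a^2+\epsilon^2/(4\theta)$, the measure $Q$ is $(C\mathscr D_1(P,Q),\theta)$-close at every stationary point. Apply Proposition 2.9. ■

Because $\mathscr D_1^2\le2\mathscr D$ for small $\mathscr D$, these statements contain all three conclusions of [9, Theorem 2.7] at regular parameters.

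**Remark 2.11** Suppose that the law of $Y$ dominates a positive multiple of Lebesgue measure on an open interval containing $T$. Let $\chi$ be a smooth cutoff supported in that interval and equal to $1$ on $T$. For small $b$, subtracting $(\chi\pi_b)''\,dt$ from this law gives the law of a benchmark $Y_b$. Its expected shortfall on $T$ is $\Psi-\pi_b$.

Regularity depends only on the expected functions. Hence, under the hypotheses of Theorem 2.8, almost every feasible problem of the form (1) with cost $f-c^Tx$ and benchmark $Y_b$ is regular. Any benchmark meets the condition above after mixing it with a uniform law of arbitrarily small weight.

## 3 Empirical probability measure

Let $P_N$ be the empirical measure of $N$ independent draws from $P$. Write $\nu_N:=\mathbb E_{P_N}-\mathbb E_P$, and form $\Delta$ with $Q=P_N$. Probabilities of exceptional events are outer probabilities. We use the moment conditions of [9, Assumptions 3.1 and 3.5] in the following form.

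**Assumption 3.1** *The functions $f(\cdot,\xi)$ and $G(\cdot,\xi)$ are $\kappa(\xi)$-Lipschitz on a fixed neighborhood of $X$. For some $(x_0,t_0)\in X\times T$, the variables $\kappa(\xi)$, $f(x_0,\xi)$ and $H(x_0,t_0,\xi)$ have finite moment generating functions near zero.*

The probabilistic tools below are the usual peeling and equicontinuity arguments of M-estimation [16].

### 3.1 Optimal solution

**Theorem 3.2** *Let $y$ be regular and let Assumption 3.1 hold. There are $C_1,C_2>0$ such that, for all $N$ and $0<\alpha\le1$, the following hold outside an event of probability at most $C_1e^{-C_2N\alpha^2}$:*
$$\emptyset\ne S_{opt}(P_N)\subset\mathcal B(x^\circ,\alpha),\qquad \mathbb H(S_{stat}(P_N),S_{stat}(P))\le\alpha,$$
$$|\vartheta(P_N)-\vartheta(P)-\Delta(x^\circ,\mu^\circ)|\le\alpha^2.$$

**Proof.** Lemma 4.1(i) and Bernstein's inequality give $\operatorname{Prob}\{\mathscr D(P,P_N)>\delta\}\le Ce^{-N/C}$. We claim that, for each $\theta\in(0,1]$ and all $\epsilon\in(0,1]$,
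$$\operatorname{Prob}\{P_N\text{ is not }(\epsilon,\theta)\text{-close at }x^*\}\le C_\theta e^{-N\epsilon^2/C_\theta}. \tag{9}$$

The first closeness condition is covered by Bernstein's inequality. If one of the other two fails, then for some $j\ge0$ an increment over the ball of radius $2^j\epsilon$ exceeds $\theta4^{j-1}\epsilon^2$. Only bounded radii occur. By Lemma 4.1(i), this event has probability at most $C\exp(-4^jN\epsilon^2/C_\theta)$. Summing over $j$ proves (9) when $N\epsilon^2\ge1$. Otherwise (9) is trivial.

Now apply Proposition 2.9 with $\epsilon=\alpha/L$. ■

### 3.2 Stationary point

**Theorem 3.3** *Let $y$ be regular and let Assumption 3.1 hold. Let $(x^*,\mu^*)$ be a KKT pair such that $\operatorname{Prob}\{G(x^*,\xi)=t_i\}=0$ at each active threshold. This condition is automatic under Assumption 2.2.*

*There is a square integrable function $\psi(\xi)$ such that any KKT pairs $(x_N,\mu_N)$ under $P_N$, with $x_N\to x^*$ in probability, satisfy*
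$$w_N-w^*=(\mathrm{Id}-AJ)^{-1}A\,\nu_N[\psi]+o_P(N^{-1/2}).$$
*In particular, $\sqrt N(x_N-x^*)$ has a centered, possibly degenerate, normal limit. For $x^*=x^\circ$ this applies to any choice of optimal solutions.*

**Proof.** Put $\epsilon=N^{-1/2}$. For finite convex integrands, subdifferentiation commutes with expectation [13, Chapter 7]. The KKT condition therefore provides measurable selections
$$a_0(\xi)\in\partial\big(f(\cdot,\xi)+\tfrac\rho2\|\cdot\|^2\big)(x^*),\qquad a_i(\xi)\in\partial_xH(x^*,t_i,\xi)$$
such that $\big(\mathbb E_P[a_0+\sum_i\lambda_ia_i]-c-\rho x^*\big)^T(x-x^*)\ge0$ on $X$.

Let $R_0(x,\xi)$ and $R_i(x,\xi)$ be the nonnegative remainders in the corresponding subgradient inequalities. Then
$$\mathbb E_P\Big[R_0+\sum_i\lambda_iR_i\Big]\le e(x),\qquad R_i\le C(1+\kappa)\|x-x^*\|.$$
Suppose that $\|x-x^*\|^2+e(x)=O(\epsilon^2)$. For $i=0$ and for each active index $i$, it follows that
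$$\mathbb E_P[R_i^2]\le(\mathbb E_P[R_i]\,\mathbb E_P[R_i^3])^{1/2}=O(\epsilon^{5/2}). \tag{10}$$

Regard $s$ as a function on $\mathbb R$. Let $h_i(\xi)$ be the right derivative of $H(x^*,\cdot,\xi)$ at $t_i$ if the right derivative of $s$ vanishes there. Otherwise let it be the left derivative. Since $\bar d\ge2n$, Hermite interpolation gives a vector $q(\xi)$, linear in the data, with
$$\pi_{q(\xi)}(t_i)=H(x^*,t_i,\xi),\qquad \pi_{q(\xi)}'(t_i)=h_i(\xi).$$
Set $\psi:=(-a_0-\sum_i\lambda_ia_i,\ q)$ and $u=(u_c,u_b):=\nu_N[\psi]$. Then $u=O_P(\epsilon)$.

We claim that, for each fixed $M$, uniformly over $V(x,\mu)\le M^2\epsilon^2$,
$$\Delta(x,\mu)-\Delta(x^*,\mu^*)=-u_c^T(x-x^*)+u_b^T(m(\mu)-m(\mu^*))+o_P(\epsilon^2). \tag{11}$$
For $t\in T_i$ put $R(x,t,\xi):=H(x,t,\xi)-\pi_{q(\xi)}(t)-a_i(\xi)^T(x-x^*)$. The error in (11) is exactly
$$\nu_N[R_0]+\sum_i(\mu(T_i)-\lambda_i)\,\nu_N[a_i]^T(x-x^*)+\int\nu_N[R]\,d\mu.$$
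The first term is $o_P(\epsilon^2)$ by (10) and Lemma 4.1(ii). The second is $O_P(\epsilon^3)$ by (5). We split the third at the level $s=\Lambda^2\epsilon^2$, where $\Lambda\ge1$ is fixed.

*Small slack.* This region is eventually empty if no threshold is active. Otherwise $r(t)=O(\epsilon)$ on it, and for $t\in T_i$,
$$R=R_i+\big[H(x,t,\xi)-H(x,t_i,\xi)-h_i(\xi)(t-t_i)\big]+O(\|q(\xi)\|r(t)^2).$$
The bracket is at most $2r(t)$ in absolute value. On the side of $t_i$ used to define $h_i$, it vanishes unless
$$|G(x^*,\xi)-t_i|\le r(t)+\kappa\|x-x^*\|\quad\text{or}\quad 0<|Y-t_i|\le r(t).$$
The probability of this event tends to zero uniformly.

The same holds on the other side if $Y$ has no atom at $t_i$. If it has one, the one-sided derivatives of $s$ at $t_i$ differ. By the choice of $h_i$, the derivative on the other side is then nonzero, so $r(t)=O(\epsilon^2)$ there.

In all cases $\mathbb E_P[R^2]=o(\epsilon^2)$ uniformly. By Lemma 4.1(ii), this region contributes $o_P(\epsilon^2)$.

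*Large slack.* On this region $\mu$ has mass at most $M^2/\Lambda^2$, and
$$\int r\,d\mu\le CM^2\epsilon/\Lambda,\qquad \int r^2\,d\mu\le CM^2\epsilon^2.$$
Fix $\theta$. By (9), for large $\Gamma$ the following holds with probability as close to one as we wish:
$$|\nu_N[R]|\le\Gamma^2\epsilon^2+\theta(M^2\epsilon^2+r^2)+C\Gamma\epsilon(r+M\epsilon).$$
The contribution of this region is then at most $(C_M\theta+C_{M,\Gamma}/\Lambda)\epsilon^2$. Choosing $\theta$, then $\Gamma$, then $\Lambda$ proves (11).

Finally, Proposition 2.9 and (9) give $V(x_N,\mu_N)=O_P(\epsilon^2)$. Put $h=w_N-w^*$ and $D=h-A(Jh+u)$. Let $(\bar x,\bar\mu)$ be a saddle point of $L_P$ at $y^*+Jh+u+\beta D$. It too satisfies $V=O_P(\epsilon^2)$. By (3) and (11),
$$0\le-(u+\beta D)^T(w_N-\bar w)+u^T(w_N-\bar w)+o_P(\epsilon^2).$$
By (4), $D=o_P(\epsilon)$, which is the asserted expansion. ■

### 3.3 Degree of the perturbation

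The degree $d$ now has its original meaning.

**Theorem 3.4** *There are problems with $T=[-1,1]$ and a linear objective, satisfying Assumptions 2.1, 2.2 and 3.1, with the properties below. In each, for all small $y$, problem (2) satisfies the Slater condition and has a unique solution $x^\circ$ with quadratic growth.*

*(i) Let $n\ge2$ and $d\le n-1$. There is such a problem for which, at every small $y$, the multiplier is not unique and the sampled solutions $x_N$ do not give $\sqrt N(x_N-x^\circ)$ a centered normal limit.*

*(ii) Let $n\ge3$ and $d\le n-2$, and let $r_N\to0$ be any positive sequence. There is such a problem for which, at every small $b$ and almost every small $c$,*
$$\limsup_{N\to\infty}\operatorname{Prob}\{\|x_N-x^\circ\|\ge r_NN^{-1/4}\}>0.$$

**Proof.** In (i), put $q=n-1$ and $x=z\in\mathbb R^{q+1}$. In (ii), put $q=n-2$ and $x=(z,v)\in\mathbb R^{q+1}\times\mathbb R$. In both cases $q\ge\max\{d,1\}$. In this proof $\gamma$ has degree $q$, and $\tau_i:=-i/(2q)$ for $0\le i\le q$.

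Let $\xi$ be uniform on $[0,1]\times[-2,2]$ and let $Y=\xi_2$. Then $\Psi(t)=(t+2)^2/8$ on $[-2,2]$. Take $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-3/2,3/2]$, and set
$$\Phi^0(x,\tau):=\Psi(\tau)-\chi(\tau)\pi_z(\tau)-g(v,\tau).$$
The function $g\ge0$ is specified below. It vanishes at each $\tau_i$ and is supported in $\tau$ in a compact subset of $(-2,2)$. Its derivatives $\partial_v^i\partial_\tau^jg$, for $i\le2$ and $j\le3$, are continuous and small.

For small $x$, the function $\partial_\tau\Phi^0(x,\cdot)$ is a distribution function on $[-2,2]$ with density at least $1/8$. Its inverse $G^0(x,\xi_1)$ is $C^2$. Put
$$G:=G^0-h(x),\qquad h(x):=M\|x\|^2,\qquad f(x):=\sum_{i=0}^q\pi_z(\tau_i).$$
Here $M$ is so large that $G$ is strongly concave near $0$. Let $X$ be a small ball centered at $0$. Then $\Phi(x,t)=\Phi^0(x,t+h(x))$, and all three assumptions hold.

With $\tau=t+h(x)$, the constraint becomes
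$$\pi_u(\tau)+g(v,\tau)\ge0,\qquad\text{where}\quad \pi_u(\tau):=\pi_z(\tau)-\pi_b(\tau-h)-\tfrac h4(\tau+2)+\tfrac{h^2}8.$$
For small $b$, the map $x\mapsto(u,v)$ is a smooth change of coordinates close to the identity. A small positive constant $\pi_u$ gives a Slater point.

Write $\phi(u,v)$ for the objective of (2). For small $X$ and $y$, we have $\nabla_u\phi=\sum_i\lambda_i\gamma(\tau_i)$ with functions $\lambda_i\in[1/2,2]$. In case (ii), at $y=0$,
$$\phi(0,v)=\tfrac M4\sum_i(\tau_i+2)\,v^2+O(|v|^3).$$
So the equation $\partial_v\phi(0,v)=0$ has a smooth solution $v^\circ(y)$ with $\partial v^\circ/\partial c_n\ne0$.

Let $x^\circ$ be the point with $u=0$ and, in case (ii), $v=v^\circ$. The slack has zero derivative at the points $\tau_i$, so $x^\circ$ satisfies the KKT conditions with multiplier $\sum_i\lambda_i\delta_{\tau_i-h(x^\circ)}$. Since $G$ is strongly concave and $\operatorname{Prob}\{G<t\}$ is bounded below on $T$, the ordinary Lagrangian is strongly convex. This gives uniqueness and quadratic growth.

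The function $H$ is the sum of a function of $\xi_1$ and a function of $\xi_2$. These functions and their first derivatives in $(x,t)$ have uniformly bounded variation in $\xi_1$ and $\xi_2$, respectively. Integration by parts therefore bounds the supremum and the Lipschitz constant of $\Delta^H$ by a multiple of the two marginal Kolmogorov distances. Both are $O_P(N^{-1/2})$.

Part (i). Take $g=0$. Every threshold is active at $x^\circ$, and the KKT conditions prescribe only the moments of degree at most $q$. Adding a small atom and adjusting the other weights gives two distinct multipliers $\mu^1,\mu^2$ of equal mass.

Suppose that $\sqrt N(x_N-x^\circ)$ had a centered normal limit. Since the objective is linear, so would $\sqrt N(\vartheta(P_N)-\vartheta(P))$. Weak duality gives
$$\vartheta(P_N)-\vartheta(P)\ge\max_j\Delta(x_N,\mu^j)=\max_j\Delta(x^\circ,\mu^j)+o_P(N^{-1/2}).$$
The functions $\int(t-\xi_2)_+\,d\mu^j$ are linearly independent modulo constants, and $\xi_1,\xi_2$ are independent. So the pair $\sqrt N\Delta(x^\circ,\mu^j)$ has a nonsingular centered normal limit. The maximum of that limit exceeds some $a>0$ with probability greater than $1/2$. This is a contradiction.

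Part (ii). For $k\ge2$ put $a_k=2^{-k}$. Let $\chi_k$ be a smooth bump with values in $[0,1]$, equal to $1$ within $a_k/8$ of $a_k$ and supported within $a_k/4$ of it. Let $g_0\ge0$ be a small function in $C_c^\infty(-2,2)$ whose zeros in $[-3/2,3/2]$ are exactly the $\tau_i$ and the $a_k$. Define
$$g(v,\tau):=g_0(\tau)+\sum_k\eta_k\delta_k^2\big(2+\cos(v/\delta_k)\big)\chi_k(\tau),\qquad \delta_k:=N_k^{-1/4}.$$

First choose $0<\eta_k\le a_k/100$ so small that the required derivative series converge uniformly and are small, whatever the $\delta_k\le1$. Then choose increasing $N_k$ so large that $r_{N_k}\le\eta_k/k$, $\delta_k\le\eta_k/k$, and
$$|\tau|\le\tfrac32,\ \ g(v,\tau)\le k\delta_k^2\quad\Longrightarrow\quad \operatorname{dist}(\tau,Z_k)\le\eta_k/k, \tag{12}$$
where $Z_k:=\{\tau_0,\dots,\tau_q\}\cup\{a_j:j\ge k\}$. This is possible because $g\ge g_0+\sum_{j<k}\eta_j\delta_j^2\chi_j$, and the zero set of that function in $[-3/2,3/2]$ is $Z_k$.

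By the Riemann–Lebesgue lemma, $\sin^2(v/\delta_k)$ tends weakly to $1/2$. So almost every $v$ satisfies $|\sin(v/\delta_k)|\ge1/2$ infinitely often. Since $\partial v^\circ/\partial c_n\ne0$, this holds at $v^\circ$ for almost every small $c$. Fix such a $c$, and let $k\to\infty$ along those indices. Put $N=N_k$ and $\epsilon=\delta_k^2$.

Let $\Delta_N(x,\tau):=\Delta^H(x,\tau-h(x))$, and let $\ell_0,\dots,\ell_q$ be the Lagrange basis at the $\tau_i$. Near $\tau_0=0$ define
$$\zeta(\tau):=\frac{\Delta_N(x^\circ,\tau)-\sum_{i\ge1}\ell_i(\tau)\Delta_N(x^\circ,\tau_i)}{\epsilon\,\ell_0(\tau)}.$$
The right derivative $\zeta'(0)$ is asymptotically normal. Its variance is positive, because its summand has a jump as a function of $\xi_2$. By Donsker's theorem, $\sup_{|\tau|\le a_k}|\zeta'(\tau)-\zeta'(0)|\to0$ in probability. Hence, for some fixed $\Gamma$, the following hold together with probability bounded away from zero:

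- $\zeta'\ge1$ on $[-a_k,a_k]$;
- the supremum and the Lipschitz constant of $\Delta_N$ are at most $\Gamma\epsilon$.

On this event, suppose that a sampled solution $x_N$, with coordinates $(u,v)$, satisfies $\|x_N-x^\circ\|\le\eta_k\delta_k/k$. We derive a contradiction for large $k$.

Feasibility gives $\pi_u(\tau_i)\ge-\Gamma\epsilon$. The point with the same $v$ and with the constant polynomial $\Gamma\epsilon$ is feasible. Comparing objective values, and using $\lambda_i\in[1/2,2]$, gives $u=O(\epsilon)$.

The sampled constraint is $\sigma+g(v,\cdot)\ge0$, where $\sigma:=\pi_u-\Delta_N(x_N,\cdot)$. Both $\sigma$ and its Lipschitz constant are $O(\epsilon)$. By (12), all active points lie within $\eta_k/k$ of $Z_k$.

Increasing $u_0$ is a strictly feasible direction. So the multiplier rule for Lipschitz constraints gives a nonnegative measure $\mu$ on the active points with
$$\nabla_u\phi=\int\gamma\,d\mu+O(\epsilon),\qquad \partial_v\phi=\int\partial_vg\,d\mu+O(\epsilon). \tag{13}$$
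Testing the first relation with $\ell_i$ shows that $\mu$ has mass at least $1/4$ within $2a_k$ of each $\tau_i$.

For $i\ge1$, we have $\sigma(\tau_i)\ge0$, while $\sigma\le0$ at an active point within $\eta_k/k$ of $\tau_i$. Thus $\sigma(\tau_i)=o(\eta_k\epsilon)$. Expanding $\pi_u$ in the Lagrange basis, we obtain near $0$
$$\sigma(\tau)=\ell_0(\tau)\big(\pi_u(0)-\epsilon\zeta(\tau)\big)+o(\eta_k\epsilon).$$
Feasibility at $a_k$ gives $\sigma(a_k)\ge-3\eta_k\epsilon$. Since $\zeta'\ge1$ and $a_k\ge100\eta_k$, it follows that $\sigma>0$ on $[-a_k,3a_k/4]$.

All the mass of $\mu$ near $0$ therefore lies where $\chi_k=1$. Near the other nodes $\partial_vg=0$. The second relation in (13) now gives
$$|\partial_v\phi(u,v)|\ge\tfrac14\eta_k\delta_k|\sin(v/\delta_k)|-O(\epsilon)\ge\eta_k\delta_k/10.$$
On the other hand, $\partial_v\phi(0,v^\circ)=0$ implies $\partial_v\phi(u,v)=O(\eta_k\delta_k/k)$. This is the contradiction. Hence $\|x_N-x^\circ\|>\eta_k\delta_k/k\ge r_NN^{-1/4}$ on the event above. ■

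In these examples $\mathscr D_1(P,P_N)=O_P(N^{-1/2})$. With a slowly decreasing $r_N$, part (ii) therefore also shows that the Lipschitz estimate of Theorem 2.10(i) can fail for almost every small parameter when $n\ge3$ and $d\le n-2$.

## 4 Appendix

The following estimates are standard (see [16]). We include a proof of the form used above.

**Lemma 4.1** *Let $K(\xi)\ge0$ have a finite moment generating function near zero.*

*(i) Let $Z\subset\mathbb R^p$ have diameter at most $r>0$, and let $z_0\in Z$. If $h(\cdot,\xi)$ is $K(\xi)$-Lipschitz on $Z$, then for all $a>0$,*
$$\operatorname{Prob}\Big\{\sup_{z\in Z}|\nu_N[h(z,\cdot)-h(z_0,\cdot)]|>ra\Big\}\le Ce^{-N\min\{a^2,a\}/C}.$$
*The constant $C$ depends only on $p$ and the law of $K$.*

*(ii) Let $Z_N\subset\mathbb R^p$ have diameter $O(N^{-1/2})$. Suppose that $h_N(\cdot,\xi)$ is $K(\xi)$-Lipschitz on $Z_N$ and that $\sup_{Z_N}\mathbb E_P[h_N^2]=o(1/N)$. Then $\sup_{Z_N}|\nu_N[h_N]|=o_P(1/N)$.*

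**Proof.** Part (i). Take $2^{-j}r$-nets of $Z$ with at most $(3\cdot2^j)^p$ points, starting from $\{z_0\}$. Link each point of level $j$ to a point of level $j-1$ within distance $2^{1-j}r$.

By Bernstein's inequality, the increment along such a link exceeds $2^{-j-1}jra$ with probability at most $2\exp(-jN\min\{a^2,a\}/C)$. These thresholds sum to $ra$ over $j\ge1$. A union bound and continuity prove the claim when $N\min\{a^2,a\}$ is large. Otherwise it follows by enlarging $C$.

Part (ii). Fix $\zeta>0$ and $0<\tau<1$. Cover $Z_N$ by $O(\tau^{-p})$ subsets of diameter at most $\tau N^{-1/2}$, and pick a point in each. At these points $\nu_N[h_N]=o_P(1/N)$ by Chebyshev's inequality.

By (i), for large $N$, the probability that an increment within some subset exceeds $\zeta/N$ is at most $C\tau^{-p}\exp(-\zeta^2/(C\tau^2))$. Let $N\to\infty$ and then $\tau\to0$. ■
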